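# Exact Convergence Rates of Gradient and Proximal-Gradient Methods Under the Polyak-Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a function has an $L$-Lipschitz gradient and satisfies the Polyak-Łojasiewicz (PL) inequality with constant $\mu$, a gradient step of size $1/L$ multiplies the optimality gap by at most $1-\mu/L$. Several authors have lowered this factor using semidefinite relaxations, but the true worst case has remained unknown. We determine it for every constant step-size $\alpha\in(0,2/L)$ and every number of iterations. For $\alpha\le 1/L$ the factor is $(1-\alpha\mu)^2$, the same as under strong convexity. For longer steps it is given by the largest eigenvalue over an explicit one-parameter family of $2\times2$ matrices. In each case, a single function of two variables attains the bound at every iteration. We also find the exact rate of the proximal-gradient method with $\alpha\le1/L$ under the Kurdyka-Łojasiewicz inequality with exponent $1/2$.

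## 1 Introduction

Many objectives in machine learning are not strongly convex (SC), and yet gradient descent converges linearly on them. The usual explanation is the inequality of Polyak (1963) and Łojasiewicz (1963). Karimi et al. (2016) showed that this PL inequality is implied by the main alternative conditions for global linear convergence. Their Theorem 1 gives a short proof of Polyak's rate $(1-\mu/L)^k$ for the step-size $1/L$. Under SC the exact rate for this step-size is $(1-\mu/L)^{2k}$ (Taylor et al., 2018), so it is natural to ask how much of the difference is real.

This question has been studied by performance estimation (Drori and Teboulle, 2014). Abbaszadehpeivasti et al. (2023) solved a semidefinite relaxation of the one-step problem. They obtained the factor $(2L-2\mu)/(2L+\mu)$ for the step-size $1/L$ and posed the tight bound as an open question. Rubbens et al. (2025) strengthened the constraints of the relaxation and obtained smaller bounds numerically. Hong and Ling (2026) solved a multi-step relaxation in closed form, which improves on the one-step relaxation for step-sizes above $\sqrt3/L$. They note that the worst case over the function class itself is still unknown, since no exact interpolation theorem for smooth PL functions is available. The order $(L/\mu)\log(1/\epsilon)$ of the iteration count cannot be improved (Yue et al., 2023), so the remaining issue is the rate itself.

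Here we compute that rate. The relaxations above impose the PL inequality at finitely many points, whereas we integrate it along a curve, and this removes the need for an interpolation theorem. Section 2 states the result, proves it for step-sizes up to $1/L$, and compares it with earlier bounds. Section 3 treats proximal-gradient methods. The appendices contain the proof for longer step-sizes, including the construction of the worst-case functions.

## 2 Exact Rate of Gradient Descent

We minimize a function $f:\mathbb R^d\to\mathbb R$ whose infimum $f^*$ is finite. For $0<\mu<L$, we write $f\in\mathcal F_{\mu,L}$ if $\nabla f$ is $L$-Lipschitz continuous, so that

$$
|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\frac L2\|y-x\|^2\quad\text{for all }x,y,\tag{1}
$$

and $f$ satisfies the PL inequality

$$
\frac12\|\nabla f(x)\|^2\ge\mu\,(f(x)-f^*)\quad\text{for all }x.\tag{2}
$$

Gradient descent with step-size $\alpha$ is the iteration

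$$
x_{k+1}=x_k-\alpha\nabla f(x_k).\tag{3}
$$

To state its rate, set $q=\mu/L$, $h=\alpha L$ and $\omega=\sqrt{2q/(1+q)}\in(0,1)$, and define

$$
K(\tau)=\frac{2}{\omega^2}\cos\omega\tau-(1+h)\cos\tau,\qquad
B(\tau)=\begin{pmatrix}qK(\tau)&\sqrt q\,K'(\tau)\\ \sqrt q\,K'(\tau)&K''(\tau)\end{pmatrix}.
$$

The trace of $B(\tau)$ is $(1-q)A(\tau)$, where

$$
A(\tau)=(1+h)\cos\tau-\cos\omega\tau .
$$

We have $A(0)>0>A(\pi/2)$ and $A'<0$ on $(0,\pi/2]$, so $A$ has a unique zero $\bar\tau$ in $(0,\pi/2)$. On $[0,\bar\tau]$ the trace is non-negative, so the largest eigenvalue $\lambda_{\max}(B(\tau))$ equals the operator norm $\|B(\tau)\|$. Let

$$
\rho=\begin{cases}1-\alpha\mu,&0<\alpha\le1/L,\\[4pt] \displaystyle\max_{0\le\tau\le\bar\tau}\lambda_{\max}(B(\tau)),&1/L<\alpha<2/L.\end{cases}\tag{4}
$$

**Theorem 1.** *Let $0<\mu<L$ and $0<\alpha<2/L$. Then $\rho<1$, and for every dimension $d$, every $f\in\mathcal F_{\mu,L}$ and every $x_0$, the iterates (3) satisfy*

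$$
f(x_k)-f^*\le\rho^{2k}\,(f(x_0)-f^*)\qquad\text{for all }k\ge0.
$$

*Moreover, there is a function $f\in\mathcal F_{\mu,L}$ on $\mathbb R^2$ that attains its minimum, and a point $x_0$ with $f(x_0)>f^*$, for which equality holds for all $k$.*

In particular, the exact rate for the step-size $1/L$ is $(1-\mu/L)^{2k}$. This halves the number of iterations required by Theorem 1 of Karimi et al. (2016), under the same assumptions.

### 2.1 Short Step-Sizes

The classical argument bounds $f(x_{k+1})$ by the minimum of a quadratic upper model. The next lemma shows that the PL inequality forces $f(x_{k+1})$ to lie below that minimum by a definite factor.

**Lemma 1.** *If $f\in\mathcal F_{\mu,L}$ and $0<\alpha\le1/L$, then*

$$
f(x_{k+1})-f^*\le(1-\alpha\mu)\Big(f(x_k)-f^*-\frac\alpha2\|\nabla f(x_k)\|^2\Big).\tag{5}
$$

*Proof.* Assume $f^*=0$ and let $V=f(x_k)-\frac\alpha2\|\nabla f(x_k)\|^2$. The upper bound in (1) and $L\le1/\alpha$ give

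$$
f(x)\le V+\frac1{2\alpha}\|x-x_{k+1}\|^2\quad\text{for all }x.
$$

So for $s>1/\alpha$ the maximum

$$
U(s)=\max_x\Big[f(x)-\frac s2\|x-x_{k+1}\|^2\Big]
$$

is attained at some point $z_s$, and $f(x_{k+1})\le U(s)\le V$. The function $U$ is convex, and hence locally Lipschitz. Wherever it is differentiable,

$$
U'(s)=-\tfrac12\|z_s-x_{k+1}\|^2,\qquad f(z_s)=U(s)-sU'(s),\qquad\nabla f(z_s)=s(z_s-x_{k+1}).
$$

The PL inequality at $z_s$ therefore reads $-s^2U'\ge\mu(U-sU')$, which is the same as

$$
\frac{d}{ds}\Big[\Big(1-\frac\mu s\Big)U(s)\Big]\le0.
$$

Thus $(1-\mu/s)U(s)$ is non-increasing. Its limit as $s\to\infty$ is at least $f(x_{k+1})$, and its limit as $s\downarrow1/\alpha$ is at most $(1-\alpha\mu)V$. ∎

*Proof of Theorem 1 for $\alpha\le1/L$.* By (2) at $x_k$, the right side of (5) is at most $(1-\alpha\mu)^2(f(x_k)-f^*)$. Equality holds at every step for $f(x)=\frac\mu2\|x\|^2$. ∎

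The idea of differentiating an envelope with respect to its parameter comes from Chen et al. (2022), who applied it to the Moreau envelope to get the sharp rate of the proximal-point method under PL. Lemma 1 applies it to an upper envelope centred at the *next* iterate. Like the classical proof, it uses only the upper bound in (1).

The lemma also controls the iterates. With $\delta_k=\sqrt{2(f(x_k)-f^*)/\mu}$ and $\eta_k=\|\nabla f(x_k)\|$, it says that

$$
\delta_{k+1}^2\le(1-\alpha\mu)\Big(\delta_k^2-\frac\alpha\mu\eta_k^2\Big)=(\delta_k-\alpha\eta_k)^2-\frac\alpha\mu(\eta_k-\mu\delta_k)^2 .
$$

The middle expression is non-negative, so $\alpha\eta_k\le\delta_k$. It follows that $\|x_{k+1}-x_k\|\le\delta_k-\delta_{k+1}$. Hence the iterates converge to a minimizer $x_\infty$ along a path of length at most $\delta_0$, and $\|x_k-x_\infty\|\le(1-\alpha\mu)^k\delta_0$. The same quadratic attains both bounds.

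### 2.2 Long Step-Sizes

For $\alpha>1/L$ the worst case is in general not quadratic. We outline the proof here and give it in Appendices A–C.

We write $f$ as the Moreau envelope of a function $\phi$ and follow the gradient flow of $\phi$ from $x_0-\nabla f(x_0)/L$. The PL inequality limits how far this curve travels for a given decrease of $\phi$. The lower bound in (1) keeps the curve outside a growing ball. Subject to these two constraints, the curve that stays farthest from $x_1$ follows an arc of an epicycloid and may then leave along a tangent. The parameter $\tau$ in (4) is the angle through which the arc turns.

When $\tau$ is a maximizer in (4), the top eigenvector of $B(\tau)$ describes a configuration that one gradient step maps to a reflected copy of itself, scaled by $\rho$. Joining these copies gives a self-similar curve, from which we build the worst-case function. This is why the one-step bound stays exact for any number of steps.

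### 2.3 Relationships Between Rates

Under SC the exact factor per iteration is $\max\{1-\alpha\mu,\alpha L-1\}^2$ (Taylor et al., 2018). This is the value of (4) at $\tau=0$, squared, because $B(0)=\operatorname{diag}(1-\alpha\mu,\ \alpha L-1)$.

For $h>1$ we have $K'(0)=0$ and $K''(0)=h-1>0$. Hence $\rho\ge qK(\tau)>1-\alpha\mu$ for small $\tau>0$. So PL and SC give the same rate for $\alpha\le1/L$, while PL gives a strictly slower rate for every $\alpha\in(1/L,\,2/(L+\mu)]$.

To compare with earlier PL bounds, fix $h\in(1,2)$, put $a=1+h$, and let $q\to0$. Uniformly in $\tau\in[0,\pi/2]$,

$$
\begin{aligned}
B_{11}&=1-q(\tau^2+a\cos\tau-1)+O(q^2),\\
B_{12}^2&=q(a\sin\tau-2\tau)^2+O(q^2),\\
B_{11}-B_{22}&=3-a\cos\tau+O(q).
\end{aligned}
$$

Since $3-a\cos\tau\ge2-h>0$, we have $\lambda_{\max}=B_{11}+B_{12}^2/(B_{11}-B_{22})+O(q^2)$. Also $\bar\tau=\arccos(1/a)+O(q)$. Therefore $\rho^2=1-C(h)\,q+O(q^2)$, where

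$$
C(h)=2\min_{0\le\tau\le\arccos(1/a)}\left[\tau^2+a\cos\tau-1-\frac{(a\sin\tau-2\tau)^2}{3-a\cos\tau}\right].
$$

The table gives rounded values of this coefficient for each bound. Larger values mean faster convergence.

| $h=\alpha L$ | $1$ | $2/\sqrt3$ | $3/2$ | $1.844$ |
|---|---|---|---|---|
| Classical bound, $h(2-h)$ | 1 | 0.98 | 0.75 | 0.29 |
| Abbaszadehpeivasti et al. and Hong and Ling, $h(4-h^2)/2$ | 1.5 | 1.54 | 1.31 | 0.55 |
| **Exact rate under PL (Theorem 1)** | **2** | **2.28** | **2.69** | **2.86** |
| Exact rate under SC, $2h$ | 2 | 2.31 | 3 | 3.69 |

The last entry of the second row is the asymptotic factor of Hong and Ling (2026). For ill-conditioned problems, the bounds in that row recommend a step-size near $1.15/L$. Evaluating $C$ numerically puts the best constant step-size near $1.84/L$ instead.

## 3 Proximal-Gradient Generalization

We now minimize $F=f+g$, where $g$ is proper and lower semicontinuous and $F^*=\inf F$ is finite. We assume that $f$ is differentiable and that, for some $\ell\in[0,L]$,

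$$
-\frac\ell2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2\quad\text{for all }x,y.\tag{6}
$$

The choice $\ell=L$ gives (1), and $\ell=0$ means that $f$ is also convex. The proximal-gradient method is

$$
x_{k+1}\in\operatorname*{argmin}_y\Big[f(x_k)+\langle\nabla f(x_k),y-x_k\rangle+\frac1{2\alpha}\|y-x_k\|^2+g(y)\Big].\tag{7}
$$

We use the Kurdyka-Łojasiewicz (KL) inequality with exponent $1/2$,

$$
\frac12\|\xi\|^2\ge\mu\,(F(x)-F^*)\quad\text{for all }x\text{ and all }\xi\in\partial F(x),\tag{8}
$$

where $\partial F$ is the Fréchet subdifferential.

**Theorem 2.** *Assume (6) and (8), and let $0<\alpha\le1/L$. Every sequence satisfying (7) with $F(x_0)<\infty$ has*

$$
F(x_k)-F^*\le\Big(1+\frac{\alpha\mu}{1+\alpha\ell}\Big)^{-2k}(F(x_0)-F^*).
$$

*Equality holds for all $k$ when $f(x)=-\frac\ell2\|x\|^2$ and $g(x)=\frac{\ell+\mu}2\|x\|^2$.*

*Proof.* Assume $F^*=0$ and put $\Gamma=1/\alpha+\ell$. Write the objective in (7) as $F(y)+\Delta(y)$, and let $V$ be its minimum value. By (6), $\Delta$ is convex, has a $\Gamma$-Lipschitz gradient, and satisfies $0\le\Delta(y)\le\frac\Gamma2\|y-x_k\|^2$.

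Optimality in (7) gives $-\nabla\Delta(x_{k+1})\in\partial F(x_{k+1})$. A non-negative function with a $\Gamma$-Lipschitz gradient satisfies $\Delta\ge\|\nabla\Delta\|^2/(2\Gamma)$. So (8) gives

$$
V=F(x_{k+1})+\Delta(x_{k+1})\ge(1+\mu/\Gamma)\,F(x_{k+1}).\tag{9}
$$

To bound $V$ from above we use the argument of Chen et al. (2022). For $s>0$ let

$$
U(s)=\min_y\Big[F(y)+\frac s2\|y-x_k\|^2\Big].
$$

The minimum is attained at some $y_s$, and $s(x_k-y_s)\in\partial F(y_s)$. The function $U$ is finite and concave, with $U'(s)=\frac12\|y_s-x_k\|^2$ wherever it is differentiable. Hence (8) gives $s^2U'\ge\mu(U-sU')$, which says that $(1+\mu/s)U(s)$ is non-decreasing. Since $U\le F(x_k)$, letting $s\to\infty$ gives

$$
V\le U(\Gamma)\le\frac{F(x_k)}{1+\mu/\Gamma}.
$$

Together with (9), this proves the bound. In the example, $F(x)=\frac\mu2\|x\|^2$ and $x_{k+1}=x_k/(1+\mu/\Gamma)$. ∎

For convex $g$ and $\alpha=1/L$, Kong et al. (2024) obtained the factor $(1+3q/4)^{-1}$ when $\ell=L$ and $(1+2q)^{-1}$ when $\ell=0$. Theorem 2 shows that the exact factors are $(1+q/2)^{-2}$ and $(1+q)^{-2}$, and that $g$ need not be convex.

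The proof also improves Theorem 5 of Karimi et al. (2016), where $g$ is convex and $\alpha=1/L$. Their proximal-PL inequality states that $V-F^*\le(1-\mu/L)(F(x_k)-F^*)$, and their Appendix G shows that it implies (8) with the same $\mu$. Combining it with (9) replaces their factor $1-\mu/L$ by

$$
\frac{1-\mu/L}{1+\mu/(L+\ell)} .
$$

For convex $f$, Zhang and Zhang (2019) obtained this factor under a related condition on the proximal residual. We do not claim that it is exact.

## 4 Discussion

Theorem 1 settles the worst-case decrease of the objective for constant-step gradient descent on smooth PL functions. Up to the step-size $1/L$, replacing strong convexity by the PL inequality costs nothing. The two assumptions separate immediately beyond $1/L$, although long steps remain much more useful than the earlier closed-form bounds suggested.

Our upper bounds hold one step at a time. They therefore multiply along any sequence of step-sizes in $(0,2/L)$, and they give the factor $\inf_\alpha\rho^2$ for exact line search. We have not shown that these bounds are attained for line search or for varying long steps. Those cases remain open, as does the exact proximal-gradient rate for $\alpha>1/L$.

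## Appendix A: The Epicycloid

Throughout the appendices we subtract $f^*$ from $f$ and divide by $L$. Thus $f^*=0$, $L=1$, $q=\mu$ and $h=\alpha\in(1,2)$. Put

$$
\nu=\frac\mu{1-\mu},\qquad\beta=\frac{1+\alpha}2>1,
$$

and note that $2\nu=\omega^2/(1-\omega^2)$ and $2/\omega^2-1=1/\mu$.

Let $e_t=(\cos t,\sin t)$ and $n_t=(\sin t,-\cos t)$, so that $e_t'=-n_t$ and $n_t'=e_t$. Define

$$
p(t)=\sin\omega t,\qquad\gamma(t)=p(t)n_t+p'(t)e_t,\qquad r(t)=\frac{p'(t)}{2\nu},\qquad t^*=\frac\pi{2\omega}.
$$

The curve $\gamma$ is an epicycloid. From $p''=-\omega^2p$ and $p^2+p'^2/\omega^2=1$ we get

$$
r'=-(1-\omega^2)p,\qquad\gamma'(t)=-r'(t)\,e_t,\qquad\frac\nu2r^2+\frac14\|\gamma\|^2=\frac14.\tag{10}
$$

On $[0,t^*]$, the function $r$ decreases strictly to $0$ and $\|\gamma\|$ increases strictly from $\omega$ to $1$.

For a real parameter $\sigma$, let

$$
m(t)=\langle\gamma(\sigma),n_t\rangle=p(\sigma)\cos(t-\sigma)+p'(\sigma)\sin(t-\sigma).
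$$

Then $m''=-m$ and $\gamma(\sigma)=m(t)n_t+m'(t)e_t$. Define the following functions of $t$:

$$
N=\beta m-p,\qquad M=\beta m'-\frac{p'}2,\qquad P=\frac{p'}{\omega^2}-\beta m',\qquad J=\frac{\mu P^2+N^2}2 .
$$

Substituting the definitions gives

$$
r=(1-\mu)(P+M),\qquad\beta\gamma(\sigma)-\gamma(t)=Nn_t-(P-r)e_t,\tag{11}
$$

and differentiating gives

$$
P'=N,\qquad N'=r-P,\qquad J'=(1-\mu)NM.\tag{12}
$$

By the addition formulas,

$$
2M(\sigma+\tau)=p'(\sigma)A(\tau)+p(\sigma)A'(\tau),\tag{13}
$$

and $2P(\sigma+\tau)=p'(\sigma)K(\tau)+p(\sigma)K'(\tau)$. Let $v_\sigma=(p'(\sigma)/\sqrt\mu,\ p(\sigma))^\top$. The last identity and its derivative in $\tau$ say that

$$
B(\tau)v_\sigma=2\begin{pmatrix}\sqrt\mu\,P(\sigma+\tau)\\N(\sigma+\tau)\end{pmatrix},\qquad\text{so}\qquad J(\sigma+\tau)=\frac18\|B(\tau)v_\sigma\|^2.\tag{14}
$$

Finally, $\|v_\sigma\|^2=2-\|\gamma(\sigma)\|^2$.

## Appendix B: Upper Bound for Long Step-Sizes

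It suffices to prove $f(x_1)\le\rho^2f(x_0)$ when $f(x_0)>0$. We may assume that $f\in\mathcal F_{\mu',L'}$ for some $\mu'>\mu$ and $L'<L=1$. Indeed, the general case follows by applying this one with constants $(\mu-\epsilon,L+\epsilon)$ and letting $\epsilon\to0$, since $\bar\tau$ and $\rho$ depend continuously on the constants.

**Step 1: an auxiliary function.** Let

$$
\phi(y)=\max_x\Big[f(x)-\frac12\|x-y\|^2\Big]\ \ge\ f(y)\ \ge\ 0 .
$$

This is the dual function of Toland (1979): $\phi+\frac12\|\cdot\|^2$ is the conjugate of $\frac12\|\cdot\|^2-f$. The latter is strongly convex because $L'<1$, so $\phi$ has a Lipschitz gradient. If $y=x-\nabla f(x)$, then $x$ is the maximizer and

$$
\nabla\phi(y)=\nabla f(x),\qquad\phi(y)=f(x)-\frac12\|\nabla f(x)\|^2.
$$

Every $y$ has this form. So (2) and the definition of $\phi$ give, for all $y$,

$$
\frac12\|\nabla\phi(y)\|^2\ge\nu\,\phi(y),\qquad f(x_1)\le\phi(y)+\frac12\|x_1-y\|^2.\tag{15}
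$$

Let $g_0=\nabla f(x_0)$. Replacing $f$ by $c^{-2}f(c\,\cdot)$ for a suitable $c>0$ and translating, we may assume that

$$
f(x_0)+\frac12\|g_0\|^2=\frac14,\qquad x_0=-g_0.
$$

With $y_0=x_0-g_0=-2g_0$, we then have

$$
x_1=\beta y_0,\qquad f(x_0)=\frac{2-\|y_0\|^2}8,\qquad\phi(y_0)=\frac{1-\|y_0\|^2}4.
$$

The lower bound in (1) at $x_0$ becomes $f(x)\ge\frac14-\frac12\|x\|^2$. Taking $x=y/2$ in the definition of $\phi$ gives

$$
\phi(y)\ge\frac{1-\|y\|^2}4\quad\text{for all }y.\tag{16}
$$

Because $\mu'>\mu$ and $L'<1$, we have $2\mu f(x_0)<\|g_0\|^2<2f(x_0)$. This is equivalent to $\omega<\|y_0\|<1$, so we can choose $\sigma\in(0,t^*)$ with $\|\gamma(\sigma)\|=\|y_0\|$. Then

$$
f(x_0)=\frac18\|v_\sigma\|^2,\qquad\phi(y_0)=\frac\nu2r(\sigma)^2.
$$

**Step 2: the gradient flow.** We use the standard length estimate for gradient flows under a Łojasiewicz inequality (see Karimi et al., 2016, Appendix A). Since $\nabla\phi$ is Lipschitz and $\nabla\phi(y_0)\ne0$, the flow of $-\nabla\phi$ from $y_0$ exists for all time and never reaches a stationary point. By (15), $\phi$ decreases strictly to $0$ along it. We can therefore reparameterize it as a $C^1$ curve $y(t)$, $t\in[\sigma,t^*)$, with

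$$
y(\sigma)=y_0,\qquad\phi(y(t))=\frac\nu2r(t)^2.
$$

Differentiating gives $\|\nabla\phi(y)\|\,\|y'\|=\nu r|r'|$, while (15) gives $\|\nabla\phi(y)\|\ge\nu r$. These facts, together with (16) and (10), yield

$$
\|y'(t)\|\le|r'(t)|,\qquad\|y(t)\|\ge\|\gamma(t)\|.\tag{17}
$$

**Step 3: a stopping angle.** Let $t_1=\min\{\sigma+\pi/2,\,t^*\}$. Both $p$ and $m$ are positive on $[\sigma,t_1]$. The Wronskian $W=p'm-pm'$ satisfies

$$
W(\sigma)=0,\qquad W'=(1-\omega^2)pm=|r'|\,m>0\quad\text{on }[\sigma,t_1].
$$

At the left endpoint, $N(\sigma)=(\beta-1)p(\sigma)>0$ and $M(\sigma)=(\beta-\frac12)p'(\sigma)>0$.

At the right endpoint we have $m'(t_1)<0$. If $t_1=\sigma+\pi/2$, this holds because $m'(t_1)=-p(\sigma)$. If $t_1=t^*$, it holds because $m'(t_1)=-W(t_1)$. Hence $M(t_1)<0$.

So $NM$ has a first zero $\theta\in(\sigma,t_1)$, and $N(\theta)\ge0$ and $M(\theta)\ge0$. Put $\tau=\theta-\sigma\in(0,\pi/2)$. Since $A'(\tau)<0$, equation (13) forces $A(\tau)>0$. Thus $\tau<\bar\tau$.

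**Step 4: comparison with the epicycloid.** We claim that

$$
\|x_1-y(\theta)\|\le\|\beta\gamma(\sigma)-\gamma(\theta)\|.\tag{18}
$$

For $b>0$ and $t\in[\sigma,\theta]$, define

$$
\begin{aligned}
G(t,b)&=\frac{\|y(t)-by_0\|^2-\|\gamma(t)-b\gamma(\sigma)\|^2}{b}\\
&=\frac{\|y(t)\|^2-\|\gamma(t)\|^2}b-2\langle y(t),y_0\rangle+2\langle\gamma(t),\gamma(\sigma)\rangle .
\end{aligned}
$$

By (17), $G$ is non-increasing in $b$. Take $b(t)=p(t)/m(t)$. Then $b(\sigma)=1$, $b'=W/m^2\ge0$, and

$$
\gamma(t)-b(t)\gamma(\sigma)=\frac{W(t)}{m(t)}\,e_t .
$$

Write $d_1=\|y(t)-b(t)y_0\|$, $d_2=W/m$, and $H(t)=G(t,b(t))=(d_1^2-d_2^2)/b$. For $t>\sigma$, (10) and (17) give

$$
H'\ \le\ \partial_tG\ \le\ \frac{2|r'|}b(d_1-d_2)\ \le\ \frac{|r'|}{b\,d_2}(d_1^2-d_2^2)\ =\ \frac{W'}WH,
$$

where the third inequality is equivalent to $(d_1-d_2)^2\ge0$. So $H/W$ is non-increasing on $(\sigma,\theta]$.

As $t\downarrow\sigma$, both $d_1$ and $d_2$ are $O(t-\sigma)$, while $W'(\sigma)>0$. Hence $H/W\to0$, and so $H(\theta)\le0$. Finally, $N(\theta)\ge0$ means that $\beta\ge b(\theta)$. Therefore $G(\theta,\beta)\le H(\theta)\le0$, which is (18).

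**Step 5: the bound on $f(x_1)$.** In this step $N,M,P,r,J$ are evaluated at $\theta$ unless another argument is shown. By (18) and (11),

$$
\|x_1-y(\theta)\|^2\le N^2+(P-r)^2.
$$

Suppose first that $M=0$. Then $r=(1-\mu)P$, and (15) with $y=y(\theta)$ gives

$$
f(x_1)\le\frac\nu2(1-\mu)^2P^2+\frac12N^2+\frac12\mu^2P^2=J.
$$

Otherwise $N=0$. Since $\theta$ is the first zero of $N$, we have $r-P=N'\le0$, so $P\ge r>0$. Since $M\ge0$, (11) gives $(1-\mu)P\le r$. We can thus choose $t\in[\theta,t^*)$ with $r(t)=(1-\mu)P$. By (17) and the triangle inequality,

$$
\|x_1-y(t)\|\le(P-r)+(r-r(t))=\mu P.
$$

Now (15) with $y=y(t)$ gives $f(x_1)\le\frac\nu2(1-\mu)^2P^2+\frac12\mu^2P^2=J$.

In both cases, (14) and $\tau<\bar\tau$ give

$$
f(x_1)\le\frac18\|B(\tau)v_\sigma\|^2\le\frac{\rho^2}8\|v_\sigma\|^2=\rho^2f(x_0).\qquad∎
$$

## Appendix C: A Worst-Case Function

Evaluating $B$ at $0$ shows that

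$$
\rho\ge\max\{1-\alpha\mu,\ \alpha-1\}\ge\frac{1-\mu}{1+\mu}.\tag{19}
$$

If the first inequality is an equality, then $\rho<1$. In that case the quadratic with Hessian $\operatorname{diag}(\mu,1)$ attains the bound from a point on one of the coordinate axes. So assume that the maximum in (4) is attained at some $\tau\in(0,\bar\tau]$.

**Step 1: choosing the arc.** Every line through the origin contains a vector $v_\sigma$ with $\sigma\in[0,2t^*)$. Choose $\sigma$ in this range with $B(\tau)v_\sigma=\rho v_\sigma$, and put $\theta=\sigma+\tau$. By (14),

$$
2\mu P(\theta)=\rho\,p'(\sigma),\qquad2N(\theta)=\rho\,p(\sigma).\tag{20}
$$

We claim that $M(\theta)\ge0$ and $p'(\sigma)>0$. If $\sigma=0$, this follows from (13) and $A(\tau)\ge0$. If $\sigma>0$, then $p(\sigma)>0$ and so $N(\theta)>0$. By (14) and the definition of $\rho$, we have $J\le J(\theta)$ on $[\sigma,\theta]$. Hence $J'(\theta)\ge0$, and (12) gives $M(\theta)\ge0$. Since $p(\sigma)A'(\tau)<0$ and $A(\tau)\ge0$, equation (13) then forces $p'(\sigma)>0$.

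In particular $\sigma<t^*$. Put $s_0=r(\sigma)>0$. By (20) and (11),

$$
(1-\mu)P(\theta)=\rho s_0,\qquad r(\theta)\ge\rho s_0>0.\tag{21}
$$

Since $\theta<t^*+\pi/2<2t^*$, the inequality $r(\theta)>0$ implies $\theta<t^*$. So $r$ is strictly decreasing on $[\sigma,\theta]$, and $\rho s_0\le r(\theta)<s_0$. This proves that $\rho<1$.

**Step 2: a self-similar curve.** Let $R$ be the reflection of $\mathbb R^2$ with $Re_t=e_{\sigma+\theta-t}$ for all $t$. Then $Re_\sigma=e_\theta$ and $Rn_\sigma=-n_\theta$. Define unit vectors $u(s)$ for $s\in[\rho s_0,s_0]$ by

$$
u(r(t))=e_t\quad(\sigma\le t\le\theta),\qquad u(s)=e_\theta\quad(\rho s_0\le s\le r(\theta)).
$$

Since $u(\rho s_0)=Ru(s_0)$, the rule $u(\rho s)=Ru(s)$ extends $u$ continuously to $(0,\infty)$. The extension satisfies $u(\rho^2s)=u(s)$ and takes its values in $\{e_t:\sigma\le t\le\theta\}$. Any two of these values have a positive inner product, because $\tau<\pi/2$.

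For $s\ge0$ and $x\in\mathbb R^2$, let

$$
Y(s)=\gamma(\sigma)+\int_s^{s_0}u(z)\,dz,\qquad S(x)=Y(0)+\rho R\,(x-Y(0)).
$$

By (10), $Y(r(t))=\gamma(t)$ for $t\in[\sigma,\theta]$. A change of variables in the integral gives $Y(\rho s)=S(Y(s))$.

**Step 3: the function and its smoothness.** We assign the value $\frac\nu2s^2$ to the point $Y(s)$ and take the double envelope of Lasry and Lions (1986). For $c,x\in\mathbb R^2$, let

$$
D_c(s)=\frac\nu2s^2+\frac14\|Y(s)-c\|^2,\qquad w(c)=\min_{s\ge0}D_c(s),\qquad f(x)=\max_c\Big[w(c)-\frac12\|c-x\|^2\Big].
$$

The function

$$
E(c)=\frac12\|c\|^2-w(c)=\frac14\|c\|^2+\max_{s\ge0}\Big[\frac12\langle c,Y(s)\rangle-\frac14\|Y(s)\|^2-\frac\nu2s^2\Big]
$$

is finite and $\frac12$-strongly convex, and $f=E^*-\frac12\|\cdot\|^2$, where $E^*$ is the conjugate of $E$. Thus $E^*$ is convex with a $2$-Lipschitz gradient, so $\frac12\nabla E^*$ is firmly non-expansive. It follows that $\nabla f=\nabla E^*-I$ is $1$-Lipschitz.

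Let $\Sigma_c$ be the set of minimizers of $D_c$. It is compact, and bounded locally uniformly in $c$. Danskin's formula for the subdifferential of a maximum gives $\partial E(c)=\frac12(c+\operatorname{conv}Y(\Sigma_c))$. Also, $c=\nabla E^*(x)$ holds exactly when $x\in\partial E(c)$. So every $x$ can be written as $x=(c+y)/2$ with $y\in\operatorname{conv}Y(\Sigma_c)$, and for any such representation

$$
\nabla f(x)=\frac{c-y}2,\qquad f(x)=w(c)-\frac18\|y-c\|^2.\tag{22}
$$

From $D_{S(c)}(\rho s)=\rho^2D_c(s)$ we obtain

$$
f(S(x))=\rho^2f(x),\qquad\nabla f(S(x))=\rho R\,\nabla f(x).\tag{23}
$$

Since $S$ fixes $Y(0)$, this gives $f(Y(0))=0$. As $f\ge w\ge0$, the minimum $f^*=0$ is attained.

**Step 4: the PL inequality.** For $s>0$ we have $D_c'(s)=\nu s-\frac12\langle Y(s)-c,u(s)\rangle$. Hence, whenever $0<s<s'$ and $u(s)=u(s')$,

$$
D_c'(s')-D_c'(s)=\nu(s'-s)+\frac12\int_s^{s'}\langle u(z),u(s)\rangle\,dz>0.\tag{24}
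$$

Fix $x$, with $c$ and $y$ as in (22). Let $\bar s=\max\Sigma_c$ and $\bar Y=Y(\bar s)$. We first show that every $s\in\Sigma_c$ satisfies $s\ge\rho^2\bar s$. If not, (24) and $u(\rho^2z)=u(z)$ give the contradiction

$$
0\ge D_c(\bar s)-D_c(s/\rho^2)=\int_{s/\rho^2}^{\bar s}D_c'(z)\,dz>\int_{s/\rho^2}^{\bar s}D_c'(\rho^2z)\,dz=\frac{D_c(\rho^2\bar s)-D_c(s)}{\rho^2}\ge0 .
$$

By (19),

$$
\rho^2\ge\frac{(1-\mu)^2}{(1+\mu)^2}\ge\frac{1-3\mu}{1+\mu}=\frac{1-2\nu}{1+2\nu}.
$$

So every $s\in\Sigma_c$ satisfies $2\nu(\bar s+s)\ge\bar s-s$. Using $D_c(s)=D_c(\bar s)$ and $\|Y(s)-\bar Y\|\le\bar s-s$, we get

$$
2\langle Y(s)-\bar Y,\ \bar Y-c\rangle=2\nu(\bar s^2-s^2)-\|Y(s)-\bar Y\|^2\ge0.
$$

Taking convex combinations gives $\langle y-\bar Y,\bar Y-c\rangle\ge0$, and hence $\|y-c\|\ge\|\bar Y-c\|$.

We also have $\|\bar Y-c\|\ge2\nu\bar s$. This is trivial if $\bar s=0$, and otherwise follows from $D_c'(\bar s)=0$. Substituting both estimates into (22),

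$$
\begin{aligned}
f(x)&=\frac\nu2\bar s^2+\frac14\|\bar Y-c\|^2-\frac18\|y-c\|^2\\
&\le\Big(\frac1{8\nu}+\frac18\Big)\|y-c\|^2=\frac1{2\mu}\|\nabla f(x)\|^2 .
\end{aligned}
$$

Thus $f\in\mathcal F_{\mu,1}$.

**Step 5: the iterates.** Take $c=0$. By (10), $D_0=\frac14$ on the interval $[r(\theta),s_0]$, so $D_0'=0$ there. Every value of $u$ is taken on this interval. So (24) shows that $D_0'<0$ to its left and $D_0'>0$ to its right. Hence $s_0\in\Sigma_0$ and $w(0)=\frac14$.

Let $x_0=\gamma(\sigma)/2$. Applying (22) with $c=0$ and $y=Y(s_0)=\gamma(\sigma)$ gives

$$
\nabla f(x_0)=-\frac{\gamma(\sigma)}2,\qquad f(x_0)=\frac{2-\|\gamma(\sigma)\|^2}8>0,\qquad x_1=\beta\gamma(\sigma).
$$

Since $x_0=Y(s_0)-\gamma(\sigma)/2$, equations (20), (21) and (11) give

$$
\begin{aligned}
S(x_0)&=Y(\rho s_0)-\frac\rho2R\gamma(\sigma)\\
&=\gamma(\theta)+(r(\theta)-\rho s_0)e_\theta+\frac\rho2\big(p(\sigma)n_\theta-p'(\sigma)e_\theta\big)\\
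&=\gamma(\theta)+N(\theta)n_\theta-(P(\theta)-r(\theta))e_\theta\\
&=\beta\gamma(\sigma)=x_1 .
\end{aligned}
$$

By (23), the gradient step commutes with $S$. Therefore $x_k=S^k(x_0)$ and $f(x_k)=\rho^{2k}f(x_0)$ for every $k$. This completes the proof of Theorem 1. ∎
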